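# Causal influence in nonlinear response models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auconi, Giansanti and Klipp defined a measure of causal influence and found that in their basic linear model it saturates near 0.55 nats, which they called the causation capacity. We ask how far this value can be raised for responses to an Ornstein–Uhlenbeck signal that have no hidden variables and do not act back on the signal. Stable linear Langevin responses of any dimension stay below 0.66 nats, while a single nonlinear variable can exceed 0.84 nats. For Markov jump responses with $k$ states and unrestricted rates, the capacity is $\frac12\ln(\frac{\pi^2}{2}\ln k)+o(1)$ as $k\to\infty$. For smooth Langevin responses with two components it is infinite. On a bounded interval of lags, their causal influence can uniformly approximate any nonnegative continuous curve that starts at zero.

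*"Nature loves to hide."*

Heraclitus, fragment B123

## I. INTRODUCTION

An effect comes after its cause, so something must keep a record of the cause in the meantime. If we observe that record, we learn about the cause before the effect appears. One therefore expects a limit on what can be gained by waiting.

Auconi, Giansanti and Klipp [1] made this gain quantitative. For a stationary signal $x$ and a response $y$, write $I(\tau)=I(x_0;y_\tau)$ and $I_{tot}=I(x_0,y_0;y_\tau)$. Their causal influence is

$$
C(\tau)=I(\tau)-R(\tau),\qquad R=\frac12\ln\frac{e^{2(I(0)+I_{tot})}}{e^{2I(0)}+e^{2I_{tot}}-1}. \tag{1}
$$

They studied an Ornstein–Uhlenbeck (OU) signal driving $\dot y=\alpha x-\beta y$, the Basic Linear Response Model (BLRM). There $C$ rises to a single peak, whose height saturates near 0.55 nats. They proposed (1) for linear systems and asked for a nonlinear counterpart.

We apply (1) unchanged to nonlinear responses, and call the supremum of $C$ over a class of responses and over all lags the *causation capacity* of that class. We require the pair $(x,y)$ to be Markov, so that $y$ is the whole state of the response. Without this requirement the pure delay $y_t=x_{t-\tau}$ would trivially have infinite influence.

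Later work related the causal influence to the backward transfer entropy [2,3] and introduced a different, perturbative measure for nonlinear systems [4]. For a Markov signal, a response cannot know more about the future of the signal than about its present [5]. The recall of past inputs has been studied for linear recurrences with a hidden state [6]. We know of no earlier determination of a nonlinear causation capacity.

In section II.A we bound the capacity of linear Langevin responses, and in section II.B we beat that bound with one nonlinear variable. In section II.C we show that a jump response can hide its memory, and we find the capacity of $k$-state responses up to $o(1)$. In section II.D we show that two nonlinear components can approximate any nonnegative continuous influence curve starting at zero, on a bounded interval of lags.

The signal is always an OU process and receives no feedback. The upper bounds use the specific form of (1). The constructions use only $0\le R\le I(0)$, so they apply to every other redundancy with this property.

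## II. RESULTS

### A. Fully observed responses and the linear benchmark

We normalize the signal as

$$
dx=-\kappa x\,dt+dB .
$$

Its stationary density is $\mu$ and its generator is $\mathcal L=\frac12\partial_x^2-\kappa x\partial_x$. Rescaling time and amplitude changes $\kappa$ and the lag, but no information measure.

The pair $Z=(x,y)$ is stationary, and the response is of one of two kinds.

- A *Langevin response* solves $dy=f(x,y)\,dt+g(x,y)\,dW$, with $W$ independent of $B$.
- A *jump response* has finitely many states. Given the signal, it jumps from $i$ to $j$ at a bounded Borel rate $w_{ij}(x_t)$.

We write $I_y(\tau)$ when the response needs to be named, $h$ for differential entropy and $H$ for discrete entropy.

Eq. (1) can be written as $e^{-2R}=e^{-2I(0)}+e^{-2I_{tot}}-e^{-2I(0)-2I_{tot}}$. Hence $0\le R\le I(0)$. Since $I(\tau)\le I_{tot}$, we get

$$
I(\tau)-I(0)\;\le\; C(\tau)\;\le\;\tfrac12\ln\!\big(1+e^{2(I(\tau)-I(0))}\big). \tag{2}
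$$

Let $T(\tau)=I(x_0;y_\tau|x_\tau)$ be the backward transfer entropy [2]. The chain rule and the Markov property give

$$
I(\tau)-I(0)\le T(\tau),\qquad I(x_0;Z_\tau)=I(x_0;x_\tau)+T(\tau)\ \text{ is nonincreasing in }\tau. \tag{3}
$$

Consider a Langevin response with globally Lipschitz coefficients and a smooth positive stationary density $\mu(x)p(y|x)$. In reversed time, the signal has unit noise and drift $-\kappa x+\partial_x\ln p$ [7]. Girsanov's theorem bounds the relative entropy of this motion with respect to the OU process, so

$$
T(\tau)\le\frac\tau2\big\langle(\partial_x\ln p)^2\big\rangle . \tag{4}
$$

The coefficient of $\tau$ is the learning rate of Ref. [8].

Now take a stable linear response of any dimension, after discarding linearly dependent coordinates. Put $\gamma=e^{2I(0)}-1$. The stationary law is Gaussian, so (4) reads $T(\tau)\le\kappa\gamma\tau$. If $\gamma=0$, then $I\equiv0$. Otherwise define $s$ by $e^{2\kappa s}=1+1/\gamma$, so that $I(x_0;x_s)=I(0)$.

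We use the first part of (3) for $\tau\le s$ and the second part for $\tau\ge s$. In both cases

$$
I(\tau)-I(0)\le\kappa\gamma s=\tfrac\gamma2\ln(1+1/\gamma)<\tfrac12 .
$$

By (2), every such response satisfies

$$
C(\tau)\le\tfrac12\ln(1+e)<0.66 . \tag{5}
$$

Adding linear components therefore brings little beyond the BLRM.

### B. One nonlinear variable

**Theorem 1.** *For every OU signal there are a smooth function $f$ on $\mathbb R^2$, a stationary solution of $\dot y=f(x,y)$ and a lag $\tau$ such that $C(\tau)>0.84$.*

Choose the unit of time so that $\kappa$ is small. Let $\rho$ be a smooth positive function of period 1 and mean 1, with a narrow, deep dip. More precisely, for a small $\nu>0$ we require

$$
\rho\le1+\nu,\qquad \eta:=\Big(\int_0^1\rho^{-1}\Big)^{-1}\le\nu .
$$

Put $c=3/7$, $\zeta=y+cx$, $\rho_\epsilon=\rho(\zeta/\epsilon)$ and $V=\int_0^\zeta\rho(s/\epsilon)\,ds-x$. The response is

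$$
\dot y=\frac1{\rho_\epsilon}\Big[\frac{c^2}{2}\partial_\zeta\rho_\epsilon+\kappa x(1-c\rho_\epsilon)-V(1-c\rho_\epsilon)^2\Big]. \tag{6}
$$

The first term builds thin walls along lines of constant $y+cx$. When the signal moves, the walls drag $y$ with it. The response thus follows the increments of the signal, while the walls occupy too little space to reveal its value. The mobility across the walls is the harmonic mean $\eta$, as in Ref. [9]. Appendix A proves the theorem.

### C. Responses with finitely many states

We use two standard facts.

*Continuity.* The conditional entropy of a variable with at most $k$ values is uniformly continuous in total variation, with a modulus that depends only on $k$ [10]. In particular, two such variables that agree with high probability have nearly the same information curve, uniformly in the lag.

*Forgetting.* Call a jump response *forgetful* if, given the signal, the rows of its transition matrix from time $-t$ to time $0$ merge in probability as $t\to\infty$. This holds if all rates are bounded away from zero. Suppose the transition matrices of other responses converge in probability to those of a forgetful one, on every fixed time window. By taking a long window, we can then couple their stationary states, with the same signal, so that they agree with probability tending to one.

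A shift register can record the past of the signal, but its newest entries reveal the present. The next lemma removes this obstacle.

**Lemma 1 (hiding).** *For every $\epsilon>0$ there is a constant $c_\epsilon$ with the following property. Let $r$ be a forgetful jump response with $k$ states, and let $o=o(r)$ be any function of its state. Then there is a jump response $m$, with at most $c_\epsilon k$ states and with rates bounded away from zero, such that*

$$
|I_m(\tau)-I_o(\tau)|\le\epsilon\qquad\text{for all }\tau\ge0 .
$$

The whole state $m$ is observed, yet about any single value of the signal it tells essentially only what $o$ tells. The rest of the memory is encrypted, with the current signal as the key. The static ingredients are the functional representation lemma [11] and the one-time pad [12]. The additional task is to change the key continually without storing it. The proof is in Appendix B.

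**Theorem 2.** *Fix an OU signal. Let $\mathcal C_k$ be the causation capacity of jump responses with at most $k$ states, with no common bound on their rates. Then*

$$
\mathcal C_k=\frac12\ln\Big(\frac{\pi^2}{2}\ln k\Big)+o(1),\qquad k\to\infty .
$$

The constant comes from the rate–distortion function of Brownian motion [13]. Appendix C attains it by compressing the signal and applying Lemma 1.

For the upper bound, mean-square rate–distortion theory is not enough. A nonlinear response may know fine digits of the signal without knowing its approximate value. We therefore need a version with entropies in place of variances; see Ref. [14] for related Gaussian extremality results.

**Lemma 2.** *Let $X$ be a nondegenerate Gaussian vector in $\mathbb R^N$, with covariance eigenvalues $\lambda_i$. Suppose that $I(X;Z)<\infty$ and $h(X_j|Z)\le\frac12\ln(2\pi e\sigma^2)$ for every $j$. Then for every $\theta>0$,*

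$$
I(X;Z)\ge\frac12\sum_iF(\lambda_i/\theta)-\frac{N\sigma^2}{2\theta},\qquad F(u)=\max(\ln u,0)+\min(u,1).
$$

*Proof.* We use the entropic form of the geometric Brascamp–Lieb inequality [15]. It states that if unit vectors $u_l$ and weights $c_l>0$ satisfy $\sum c_lu_lu_l^{\top}=\mathrm{Id}$, then $h(Y)\le\sum c_l\,h(u_l\cdot Y)$ for every random vector $Y$ with finite entropy and second moment.

Let $\Sigma$ have the same eigenvectors as the covariance of $X$, with eigenvalues $\min(\lambda_i,\theta)$. Put $Y=\Sigma^{-1/2}X$. We take two families of unit vectors:

- the vectors $\Sigma^{1/2}e_j/\sqrt{\Sigma_{jj}}$, with weights $\Sigma_{jj}/\theta$;
- the eigenvectors with $\lambda_i<\theta$, with weights $1-\lambda_i/\theta$.

They contribute $\Sigma/\theta$ and $\mathrm{Id}-\Sigma/\theta$ respectively, and the weights sum to $N$. The projections of $Y$ on the first family are $X_j/\sqrt{\Sigma_{jj}}$. Those on the second have unit variance. Applying the inequality conditionally on $Z$ gives

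$$
h(Y|Z)-\frac N2\ln(2\pi e)\le\sum_j\frac{\Sigma_{jj}}{2\theta}\ln\frac{\sigma^2}{\Sigma_{jj}}\le\frac{N\sigma^2-\operatorname{tr}\Sigma}{2\theta}.
$$

Subtract this from $h(Y)-\frac N2\ln(2\pi e)=\frac12\sum_i\max(\ln(\lambda_i/\theta),0)$. ∎

*Proof of the upper bound in Theorem 2.* Rescale so that $\min(\tau,1/(2\kappa))=1$. Then $\kappa\le\frac12$ and $\operatorname{Var}(x_0|x_\tau)\le1$. Define $\sigma$ by $h(x_0|Z_\tau)=\frac12\ln(2\pi e\sigma^2)$, so that $e^{2T(\tau)}\le\sigma^{-2}$.

Put $\varrho=e^{-\kappa/N}$ and $X_j=x_{\tau-j/N}-\varrho^jx_\tau$ for $1\le j\le N$. The vector $X$ is independent of $x_\tau$, so $I(X;Z_\tau)\le\ln k$. By stationarity and the monotonicity in (3), each $h(X_j|Z_\tau)$ is at most $\frac12\ln(2\pi e\sigma^2)$.

The inverse covariance of $X$ is the quadratic form $v^{-1}\sum_j(X_j-\varrho X_{j-1})^2$, where $X_0=0$ and $v=(1-\varrho^2)/(2\kappa)\ge\varrho/N$. Adding $\varrho^2X_N^2/v$ turns it into a tridiagonal Toeplitz form, whose eigenvalues are

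$$
v^{-1}\Big[(1-\varrho)^2+2\varrho\Big(1-\cos\frac{\pi i}{N+1}\Big)\Big]\le\frac{1+\pi^2i^2}{N}.
$$

Hence the covariance eigenvalues, in decreasing order, satisfy $\lambda_i\ge N/(\pi^2(i+1)^2)$.

Put $M=2/(\pi^2\sigma^2)$. We may assume $M\ge2$, since otherwise $T(\tau)\le\ln\pi$. Apply Lemma 2 with $\theta=N/(\pi M)^2$ and let $N\to\infty$. Since $\int_0^\infty F(t^{-2})\,dt=4$,

$$
\ln k\ge\frac12\int_2^\infty F(M^2/t^2)\,dt-M=M-2\ln(M/2)-3 .
$$

Thus $e^{2T(\tau)}\le\frac{\pi^2}2M\le(1+o(1))\frac{\pi^2}2\ln k$, uniformly in the response and the lag. Eqs. (2) and (3) finish the proof. ∎

### D. Two nonlinear components

**Theorem 3.** *Fix an OU signal, a continuous function $a:[0,\tau_{\max}]\to[0,\infty)$ and $\epsilon>0$. There is an ergodic Langevin response in $\mathbb R^2$, with smooth, globally Lipschitz coefficients and nondegenerate noise, such that*

$$
|I(\tau)-a(\tau)|\le\epsilon\qquad\text{for }0\le\tau\le\tau_{\max}.
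$$

*If $a(0)=0$, then also $|C(\tau)-a(\tau)|\le2\epsilon$ on this interval. In particular, these responses have infinite causation capacity.*

The passage from jumps to diffusions is provided by the following lemma, proved in Appendix D.

**Lemma 3.** *Let $m$ be a jump response with rates bounded away from zero. For every $\epsilon>0$ and $\tau_{\max}<\infty$, there is a response $y$ of the kind described in Theorem 3 with $|I_y-I_m|\le\epsilon$ on $[0,\tau_{\max}]$.*

*Proof of Theorem 3.* We first construct a function of the past that has the required curve. We may assume that $a$ is defined on the whole line, Lipschitz, and bounded away from zero. For large $A$, put

$$
\sigma(s)=e^{-Aa(s)},\qquad s_{-1}=-\sigma(0)^2,\qquad s_0=0,\qquad s_{j+1}=s_j+\sigma(s_j)^2,
$$

stopping beyond $\tau_{\max}+1$. Let $Q$ be the list of the integers $Q_j=\lfloor x_{-s_j}/\sigma(s_j)\rfloor$ for $j\ge0$.

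Given $\tau\in[0,\tau_{\max}]$, let $s_j$ be the nearest of these lags. On $[s_{j-1},s_{j+1}]$ the function $\sigma$ varies by a factor that tends to one as $A\to\infty$. Thus $Q_j$ determines $x_{-\tau}$ with root-mean-square error $O(\sigma(\tau))$, and $h(x_{-\tau}|Q)\le\ln\sigma(\tau)+O(1)$.

For the converse, let $E$ be the signal at all lags outside $(s_{j-1},s_{j+1})$. Given $E$, both $x_{-\tau}$ and $x_{-s_j}$ are Gaussian, with standard deviation of order $\sigma(\tau)$. Hence

$$
h(x_{-\tau}|Q)\ge h(x_{-\tau}|E)-H(Q_j|E)\ge\ln\sigma(\tau)-O(1).
$$

Therefore $I(x_{-\tau};Q)=Aa(\tau)+O(1)$, uniformly in $\tau$.

Since $H(Q)<\infty$, we can clip $Q$ to finitely many values with an arbitrarily small loss. Take an independent two-state chain that is on with probability $1/A$. Let $o$ equal $Q$ when the chain is on, and a blank symbol otherwise. Then $I_o(\tau)=a(\tau)+O(1/A)$.

Next we realize $o$ with a shift register. At each ring of a Poisson clock of rate $n$, the register pushes in the current signal, quantized by the common refinement of the quantizers above. It keeps enough entries to cover all the lags $s_j$.

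The age of entry number $\lfloor ns_j\rfloor+1$ tends to $s_j$ in probability as $n\to\infty$. So a function of the register and the two-state chain agrees with $o$ with probability tending to one. This jump response is forgetful.

Continuity, Lemma 1 and Lemma 3 now give the claim about $I$. If the original function has $a(0)=0$, then $0\le R\le I(0)\le\epsilon$, which gives the claim about $C$. ∎

This proof uses rare events to shape the curve, but large influence does not depend on them. For a fixed lag $\tau>0$, take instead $o=\lfloor x_{-\tau}/\Delta\rfloor\bmod M$. As $\Delta\to0$, we have $I_o(0)\to0$ and $I_o(\tau)\to\ln M$, and the same construction applies.

## III. DISCUSSION

The small causation capacity found in Ref. [1] comes from Gaussian statistics. By (4), a response can gain information about the past only if its conditional density is sensitive to the present signal. For Gaussian variables, this sensitivity is fixed by the equal-time mutual information. A nonlinear response can be very sensitive to the signal while sharing almost no information with it.

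Consider any extension of the causal influence that keeps the redundancy between zero and the information shared by the sources. By Theorem 3, it cannot retain a finite capacity, or a single peak defining a response time, once two nonlinear components are allowed. For jump responses the measure (1) has a finite capacity, which grows doubly logarithmically with the number of states.

The error $\epsilon$ in Theorem 3 cannot be removed. If $I(0)=0$ exactly, then $\partial_x\ln p=0$, and (3) and (4) force $I(\tau)=0$ at every lag.

Our examples need fast rates or steep coefficients, and we do not claim that they occur in cells. In Theorem 3 the noise is multiplicative and the two components act on each other, although neither acts on the signal. We have not determined the exact capacity of a single nonlinear variable, for which Theorem 1 gives only a lower bound.

## Appendix A: THIN WALLS RAISE THE INFLUENCE OF ONE VARIABLE ABOVE 0.84 NATS

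**The stationary law.** Let $\Phi$ be the distribution function of $\mathcal N(0,\frac12)$. The right side $f$ of (6) equals $\mathcal L\Phi(V)/\partial_y\Phi(V)$, where $\mathcal L$ acts at fixed $y$. Therefore

$$
p(y|x)=\partial_y\Phi(V)=\pi^{-1/2}e^{-V^2}\rho_\epsilon
$$

solves the stationary equation $\mathcal Lp=\partial_y(fp)$. The drift is smooth and grows at most linearly, so $\mu p$ is a stationary law [16]. Under it, $V\sim\mathcal N(0,\frac12)$ is independent of $x$. Also $|V-(\zeta-x)|\le\epsilon$.

**The limit of the dynamics.** Eq. (6) gives

$$
d\zeta=\Big[\frac{c^2\partial_\zeta\rho_\epsilon}{2\rho_\epsilon}+\frac{\kappa x-V}{\rho_\epsilon}+G\Big]dt+c\,dB,\qquad G=V(2c-c^2\rho_\epsilon)-2c\kappa x .
$$

Put $\ell=(1+\kappa)x-\zeta=\kappa x-V+O(\epsilon)$. The function $\eta/\rho-\rho$ has mean zero, so there is a periodic $\psi$ with $\frac{c^2}2(\rho\psi')'=\eta/\rho-\rho$. Define

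$$
\tilde\zeta=\eta\int_0^\zeta\frac{ds}{\rho(s/\epsilon)}-\epsilon^2\psi(\zeta/\epsilon)\,\ell .
$$

For fixed $\rho$, we have $\tilde\zeta-\zeta=O(\epsilon)$ in mean square.

By Itô's formula, the first term of $\tilde\zeta$ has differential $\eta\rho_\epsilon^{-2}(\kappa x-V)\,dt+\eta\rho_\epsilon^{-1}(G\,dt+c\,dB)$. The subtracted term has differential $(\eta\rho_\epsilon^{-2}-1)\ell\,dt$, up to coefficients that are $O(\epsilon)$ in mean square. To the same accuracy,

$$
d\tilde\zeta=\big[(1+\kappa)x-\tilde\zeta\big]dt+\frac{\eta}{\rho_\epsilon}(G\,dt+c\,dB).
$$

The explicit density gives $\langle\eta|G|/\rho_\epsilon\rangle=O(\eta)$ for fixed $\kappa$. It also gives $\langle\eta^2/\rho_\epsilon^2\rangle\to\eta$ as $\epsilon\to0$.

Let $z$ be the stationary BLRM $\dot z=(1+\kappa)x-z$. Integrating the stable linear equation for $\tilde\zeta-z$ gives $\limsup_{\epsilon\to0}\langle|\zeta-z|\rangle=O(\sqrt\nu)$. So $y$ converges in probability to $y^0=z-cx$ as first $\epsilon\to0$ and then $\nu\to0$.

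**The information measures.** Lower semicontinuity gives $\liminf I_y(\tau)\ge I_{y^0}(\tau)$.

At equal times we need the opposite inequality. In the BLRM, $z-x\sim\mathcal N(0,\frac12)$ is independent of $x$. Since $y=(1-c)x+V+O(\epsilon)$, the variance of $y$ tends to that of $y^0$. Moreover,

$$
h(y|x)=h(V)-\langle\ln\rho_\epsilon\rangle\ge h(y^0|x)-\ln(1+\nu).
$$

The Gaussian maximum-entropy bound on $h(y)$ now gives $\limsup I_y(0)\le I_{y^0}(0)$.

Finally, $y^0$ is proportional to $x+b(z-x)$ with $b=7/4$, and

$$
\langle z_\tau-x_\tau\,|\,x_0\rangle=2\kappa x_0\,\frac{e^{-\kappa\tau}-e^{-\tau}}{1-\kappa}.
$$

Using $\langle x^2\rangle=1/(2\kappa)$, we obtain

$$
\lim_{\kappa\to0}\big[I_{y^0}(\tau)-I_{y^0}(0)\big]=\frac12\ln\frac{b^2/2}{b^2/2+\tau-2b(1-e^{-\tau})}.
$$

At $\tau=5/4$ this equals $0.842\ldots$, and (2) proves Theorem 1. ∎

## Appendix B: A MEMORY CAN BE HIDDEN AT THE COST OF A CONSTANT FACTOR IN THE NUMBER OF STATES

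**Parameters.** Choose an integer $L\ge2$ with $\ln\frac{L+2}{L-1}<\epsilon/4$. Choose a finite partition of the line into intervals such that $I(r_0;x_0\,|\,[x_0])<\epsilon/4$, where $[x]$ is the interval containing $x$.

Choose $\delta>0$ such that $I(r_\tau;x_0|x_\tau)<\epsilon/4$ for $\tau\le\delta$. This is possible because, by continuity, that quantity is within $o(1)$ of

$$
I(r_0;x_0|x_\tau)=I(r_0;x_0)-I(r_0;x_\tau),
$$

which tends to zero with $\tau$ by lower semicontinuity.

**The code.** Let $k_o$ be the number of states with readout $o$. For each $o$ and each interval $J$ of the partition, split $\mathbb Z/Lk_o\mathbb Z$ into nonempty blocks $\mathcal B_i(J)$, one for each such state $i$, with

$$
|\mathcal B_i(J)|\ge(L-1)k_o\,P(r=i\,|\,o,[x]=J).
$$

This can be done by taking the integer part of each right side and adding one, which uses at most $Lk_o$ labels.

For small $\Delta>0$, put $S=\lfloor x/\Delta\rfloor$. The key is $K=S-U$, where $U$ is uniform on $\{0,\dots,L-1\}$. Draw $\lambda$ uniformly from $\mathcal B_r([x])$. The ideal state is $m^*=(o,e)$, where

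$$
e=\Big(K\bmod(L+2),\ \ \lambda+\Big\lfloor\frac K{L+2}\Big\rfloor\bmod Lk_o\Big). \tag{B1}
$$

It takes at most $(L+2)Lk$ values, whatever $\Delta$ is. We have

$$
I_{m^*}(\tau)=I_o(\tau)+I(x_0;e_\tau|o_\tau),
$$

and we show that the last term is below $3\epsilon/4$. In the next two steps, $r$, $o$ and $e$ are taken at time $\tau$.

**Lags $\tau\le\delta$.** Given $o$ and $x_\tau$, the value of $e$ determines $U$, $\lambda$ and $r$. Hence

$$
\begin{aligned}
H(e|o,x_0,x_\tau)&=\ln L+H(r|o,x_0,x_\tau)+\langle\ln|\mathcal B_r([x_\tau])|\rangle\\
&\ge\langle\ln(L(L-1)k_o)\rangle-I(r;x_0,x_\tau\,|\,o,[x_\tau]).
\end{aligned}
$$

Also $H(e|o)\le\langle\ln((L+2)Lk_o)\rangle$. Since $o$ is a function of $r$, it follows that

$$
I(x_0;e|o)\le\ln\frac{L+2}{L-1}+I(r;x_\tau|[x_\tau])+I(r;x_0|x_\tau)<\frac{3\epsilon}4 .
$$

**Lags $\tau\ge\delta$.** Take $0<\delta'\le\delta$. Replacing $r_\tau$ by $r_{\tau-\delta'}$ changes the state with probability $O(\delta')$.

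Given the joint past up to time $\tau-\delta'$, the signal $x_\tau$ is Gaussian with a fixed variance. As $\Delta\to0$, the key modulo any fixed integer therefore becomes uniform and independent of $[x_\tau]$. The convergence is in total variation and is uniform in the Gaussian mean.

By (B1), $e$ then becomes uniform given $(x_0,o)$. By continuity, $I(x_0;e|o)$ is arbitrarily small for all $\tau\ge\delta$, once $\delta'$ and then $\Delta$ are small.

**The dynamics.** At each ring of a Poisson clock of large rate $\omega$, the response performs four operations.

1. It reads $S$, and takes for $K$ the unique integer in $\{S-L,\dots,S+1\}$ with the stored residue modulo $L+2$.
2. It recovers $\lambda$ from (B1), and then the state $i$ with the stored readout for which $\lambda\in\mathcal B_i([K\Delta])$.
3. It replaces $i$ by $j$ with probability $w_{ij}(x)/\omega$, where $w_{ij}$ are the rates of $r$.
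4. It encodes the result by (B1), with a fresh key $K$ and a fresh label drawn from the block for $[K\Delta]$.

We also add a small rate $w_0>0$ to every transition. This defines the jump response $m$.

If the signal has moved by less than $\Delta$ since the previous ring, steps 1 and 2 recover the previous key and content exactly. On a fixed window, this happens at every ring after the first, and no extra jump occurs, with probability tending to one as $\omega\to\infty$ and $w_0\to0$. Apart from this exceptional event, the content follows the dynamics of $r$.

Since $r$ is forgetful, the content at the end of a long window can be coupled to agree with the stationary $r$ with high probability. The value of $S$ at the last ring equals its current value with probability tending to one. Also $P([K\Delta]\ne[x])\to0$ as $\Delta\to0$.

So $m$ and $m^*$ can be coupled to agree with probability arbitrarily close to one. Continuity gives $|I_m-I_{m^*}|\le\epsilon/4$ at all lags, which proves Lemma 1 with $c_\epsilon=L(L+2)$. ∎

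## Appendix C: A COMPRESSED DELAY LINE ATTAINS THE FINITE-STATE BOUND

We use the following result of Luschgy and Pagès [17]. There are sets of $N$ functions whose mean squared $L^2[0,1]$ distance from Brownian motion is $(2+o(1))/(\pi^2\ln N)$ as $N\to\infty$.

Take the lag as the unit of time, fix $\kappa$, and let $n$ be large. Put $\sigma^2=2/(\pi^2n^{3/2})$.

**Sampling.** A Poisson clock ticks at rate $n^4$. At every $n^2$-th tick we sample the signal, round it to a multiple of $1/n$, and clip it to $[-n,n]$. Each $n$ consecutive samples form a block, which lasts about $1/n$.

**Coding.** Take $N=\lfloor e^{\sqrt n}\rfloor$ functions as above and rescale them to $[0,1/n]$. Average each function over $n$ equal subintervals, and add every possible rounded initial value. This gives a code in $\mathbb R^n$ of logarithmic size $\sqrt n+O(\ln n)$.

The rescaled functions have time-averaged squared error $(1+o(1))\sigma^2$, and averaging does not increase it. Rounding, clipping, the OU drift, the fluctuations within a subinterval and the clock jitter each add a root-mean-square error $O(1/n)=o(\sigma)$. So the code word nearest to a block has mean squared error at most $(1+o(1))\sigma^2$ per coordinate.

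**The response.** The state consists of the tick count modulo $n^3$, the incomplete block, and the code words of the last $n+1$ complete blocks. The logarithm of the number of states is

$$
O(n\ln n)+(n+1)\big(\sqrt n+O(\ln n)\big)=(1+o(1))\,n^{3/2}.
$$

The response is forgetful, because the counter mixes and the contents are overwritten.

Let $o$ be the decoded value of the sample taken $n^2$ samples before the latest one. Its age is $1+O(n^{-2})$ in root mean square. Its position in its block is uniform and independent of the values in that block. Hence $\langle(o_1-x_0)^2\rangle\le(1+o(1))\sigma^2$, and

$$
I_o(1)\ge\tfrac12\ln\frac1{2\kappa\sigma^2}-o(1).
$$

Given the clock and the counter, $o$ depends only on signal values older than $G$, the duration of the last $n^4-n^3$ ticks. This Gamma variable concentrates at 1, so

$$
I_o(0)\le\big\langle-\tfrac12\ln(1-e^{-2\kappa G})\big\rangle=-\tfrac12\ln(1-e^{-2\kappa})+o(1).
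$$

Lemma 1 multiplies the number of states by a constant, and changes each of these informations by at most $\epsilon$. For large $k$, choose the largest $n$ for which the result has at most $k$ states. Then $n^{3/2}\sim\ln k$, and (2) gives

$$
\mathcal C_k\ge\frac12\ln\Big(\frac{1-e^{-2\kappa}}{2\kappa}\cdot\frac{\pi^2}2\ln k\Big)-2\epsilon-o(1).
$$

Both $\epsilon$ and $\kappa$, which is the ratio of the lag to the relaxation time, can be taken arbitrarily small. This completes the proof of Theorem 2. ∎

## Appendix D: A JUMP RESPONSE CAN BE IMITATED BY A LANGEVIN RESPONSE IN THE PLANE

**Separating the transitions.** We first make the rates smooth, with pairwise disjoint compact supports.

Cut $[-n,n]$ into intervals of length $1/n$. Cut each interval into equal pieces, one for each ordered pair $i\ne j$. In the piece for $(i,j)$, place a rescaled smooth bump whose integral equals that of $w_{ij}$ over the whole interval.

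The new rates are uniformly bounded and converge weakly to the old ones. Almost every signal path has an occupation density, so the time integrals of the rates along the path converge. The transition matrices on each fixed window then converge as well. By forgetting and continuity, the information curves converge uniformly.

From now on, $w_{ij}$ denotes such smooth rates. None of them is identically zero.

The probabilities $p_i(x)=P(m=i|x)$ solve

$$
\mathcal Lp_i+\sum_j(p_jw_{ji}-p_iw_{ij})=0. \tag{D1}
$$

They are therefore smooth. Being bounded, they are constant on the two half-lines beyond the supports of the rates.

They are also positive. If one $p_i$ had a zero, the strong maximum principle would give $p_i\equiv0$. Then (D1) would give a zero of every other $p_j$, so all of them would vanish.

**The Langevin equation.** Place points $c_i$ at the vertices of a convex polygon. Center disjoint discs of equal radius at these points, so small that the convex hull of any two discs misses the others. Let $b$ be a smooth probability density supported in a disc of that radius around the origin, and put $b_i=b(\cdot-c_i)$.

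For a large parameter $N$, define

$$
d_{ij}=c_j-c_i,\qquad v_{ij}(y)=\int_0^1b(y-c_i-sd_{ij})\,ds,\qquad \chi_{ij}(y)=\frac1{1+e^{-Nd_{ij}\cdot(y-(c_i+c_j)/2)}} .
$$

All gradients below are with respect to $y$. We have

$$
\nabla\cdot(v_{ij}d_{ij})=b_i-b_j,\qquad \nabla\chi_{ij}=N\chi_{ij}(1-\chi_{ij})d_{ij}.
$$

Let $\nu=N^{-3}$, and let $\varphi$ be the standard Gaussian density on $\mathbb R^2$. Put

$$
p=(1-\nu)\sum_ip_ib_i+\nu\varphi,\qquad J=(1-\nu)\sum_{i\ne j}p_iw_{ij}v_{ij}d_{ij},
$$

$$
D=(1-\nu)\sum_{i\ne j}\frac{p_iw_{ij}v_{ij}}{N|d_{ij}|^2(1-\chi_{ij})}\,d_{ij}d_{ij}^{\top}+\nu p\,\mathrm{Id}.
$$

The response is

$$
dy=\frac{J+\nabla\cdot D}{p}\,dt+\Big(\frac{2D}p\Big)^{1/2}dW .
$$

Its coefficients are smooth and its noise is uniformly nondegenerate. For large $|y|$ the equation is $dy=-\nu y\,dt+\sqrt{2\nu}\,dW$, and far out on either side in $x$ it does not depend on $x$. The coefficients are thus globally Lipschitz.

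For densities $q$ with respect to $\mu(x)\,dx\,dy$, the Fokker–Planck equation is

$$
\partial_tq=\mathcal Lq+\nabla\cdot(D\nabla u-Ju),\qquad u=q/p. \tag{D2}
$$

By (D1), $q=p$ is stationary, and by ellipticity the process is ergodic. The form of $p$ has two consequences that hold for every $N$:

$$
I_y(0)\le I_m(0),\qquad T(\tau)\le\Lambda\tau,\quad\text{where }\Lambda=\tfrac12\max_i\sup_x(p_i'/p_i)^2. \tag{D3}
$$

The first is data processing, and the second follows from (4).

**Convergence of the two-time law.** We construct an approximate version of the intertwining relation of Ref. [18]. Fix $\phi\in C_c^\infty(\mathbb R)$, and put

$$
q_i(t,x)=\langle\phi(x_0)\mathbf 1_{m_t=i}\,|\,x_t=x\rangle,\qquad u_i=q_i/p_i .
$$

The $q_i$ solve (D1) with $\partial_tq_i$ on the right side. They and their first two $x$-derivatives are bounded for $t\le\tau_{\max}$.

Choose smooth, compactly supported cutoffs, independent of $N$, as follows.

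- The function $\xi_l(y)$ equals 1 on disc $l$ and 0 on the other discs.
- The function $\xi_{ij}(x,y)$ equals 1 near the support of $w_{ij}(x)v_{ij}(y)$, and vanishes when $y$ lies in a disc other than $i$ and $j$.
- The $\xi_{ij}$ have disjoint supports. This is possible because the $w_{ij}$ do.

Define

$$
u=\sum_{i\ne j}\xi_{ij}\big[u_i+(u_j-u_i)\chi_{ij}\big]+\Big(1-\sum_{i\ne j}\xi_{ij}\Big)\sum_lu_l\xi_l .
$$

On disc $l$, the difference $u-u_l$ carries a factor that is exponentially small in $N$. Hence

$$
up=(1-\nu)\sum_lq_lb_l+E,
$$

where $E$ and $(\partial_t-\mathcal L)E$ are $O(\nu)$ in $L^1(\mu\,dx\,dy)$.

The matrix $D$ was chosen to give the exact identity

$$
(D-\nu p\,\mathrm{Id})\nabla u-Ju=-(1-\nu)\sum_{i\ne j}q_iw_{ij}v_{ij}d_{ij}.
$$

The divergence of the right side is

$$
(1-\nu)\sum_{i\ne j}q_iw_{ij}(b_j-b_i)=(1-\nu)\sum_lb_l(\partial_t-\mathcal L)q_l .
$$

The remaining term of (D2), $\nu\nabla\cdot(p\nabla u)$, is $O(\nu N^2)=O(1/N)$ in $L^1$.

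So $up$ solves (D2) with an $L^1$ residual $O(1/N)$, and its initial value is $\phi p+O(\nu)$. The Fokker–Planck evolution contracts $L^1$. By Duhamel's formula, the true solution started from $\phi p$ is within $O(1/N)$ of $\sum_lq_lb_l$, uniformly for $t\le\tau_{\max}$.

Now fix a finite partition $[\,\cdot\,]$ of the line, and approximate its indicator functions by such $\phi$ in $L^1(\mu)$. The law of $([x_0],y_\tau)$ then converges in total variation to that of $([x_0],Y_\tau)$, where $Y_\tau$ is drawn from $b_{m_\tau}$. Since $Y_\tau$ determines $m_\tau$, continuity gives

$$
I([x_0];y_\tau)\to I([x_0];m_\tau)\qquad\text{uniformly on }[0,\tau_{\max}]. \tag{D4}
$$

**Convergence of the information curve.** Choose $\delta>0$ such that $\Lambda\delta\le\epsilon$ and $|I_m(\tau)-I_m(0)|\le\epsilon$ for $\tau\le\delta$. Choose the partition so fine that

$$
I(x_0;x_\delta|[x_0])\le\epsilon,\qquad I([x_0];m_\tau)\ge I_m(\tau)-\epsilon\quad\text{on }[0,\tau_{\max}].
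$$

The second condition can be met by Dini's theorem, since the curves involved are continuous. Take $N$ so large that the error in (D4) is at most $\epsilon$. Then $I_y\ge I_m-2\epsilon$.

For $\tau\le\delta$, Eqs. (3) and (D3) give $I_y(\tau)\le I_m(\tau)+2\epsilon$. For $\tau\ge\delta$, the Markov property gives

$$
I_y(\tau)-I([x_0];y_\tau)\le I(x_0;Z_\delta|[x_0])\le I(x_0;x_\delta|[x_0])+T(\delta)\le2\epsilon,
$$

so $I_y(\tau)\le I_m(\tau)+3\epsilon$. Since $\epsilon$ is arbitrary, Lemma 3 follows. ∎

## References

[1] A. Auconi, A. Giansanti and E. Klipp, *Causal influence in linear response models*, arXiv:1611.03073; Phys. Rev. E **95**, 042315 (2017).

[2] S. Ito, Sci. Rep. **6**, 36831 (2016).

[3] A. Auconi, A. Giansanti and E. Klipp, *A fluctuation theorem for time-series of signal-response models with the backward transfer entropy*, arXiv:1803.05294.

[4] A. Auconi, B. M. Friedrich and A. Giansanti, Europhys. Lett. **135**, 28002 (2021).

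[5] N. B. Becker, A. Mugler and P. R. ten Wolde, *Prediction and dissipation in biochemical sensing*, arXiv:1312.5625.

[6] A. François, A. Orvieto and F. Bach, *An uncertainty principle for linear recurrent neural networks*, arXiv:2502.09287.

[7] U. G. Haussmann and E. Pardoux, Ann. Probab. **14**, 1188 (1986).

[8] A. C. Barato, D. Hartich and U. Seifert, New J. Phys. **16**, 103024 (2014).

[9] S. Lifson and J. L. Jackson, J. Chem. Phys. **36**, 2410 (1962).

[10] R. Alicki and M. Fannes, J. Phys. A **37**, L55 (2004).

[11] A. El Gamal and Y.-H. Kim, *Network Information Theory* (Cambridge University Press, 2011), Appendix B.

[12] C. E. Shannon, Bell Syst. Tech. J. **28**, 656 (1949).

[13] T. Berger, IEEE Trans. Inf. Theory **16**, 134 (1970).

[14] J. Liu, T. A. Courtade, P. Cuff and S. Verdú, *Information-theoretic perspectives on Brascamp–Lieb inequality and its reverse*, arXiv:1702.06260.

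[15] E. A. Carlen and D. Cordero-Erausquin, Geom. Funct. Anal. **19**, 373 (2009).

[16] S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence* (Wiley, 1986), Theorem 4.9.17.

[17] H. Luschgy and G. Pagès, Ann. Probab. **32**, 1574 (2004).

[18] L. C. G. Rogers and J. W. Pitman, Ann. Probab. **9**, 573 (1981).
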